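\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\cGAP}{\emph{cGAP}}
\newcommand{\cGAPs}{\emph{cGAP}s}
\newcommand{\coh}{\mathsf{coh}}

\title{Boolean ChoiceGAPs: A Short Proof that Strong Equilibria Capture Pure Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the representation theorem of Serra, Spezzano and Subrahmanian: for every finite game, there is a ChoiceGAP whose strong equilibria coincide with the pure Nash equilibria of the game. Their construction rescales the payoffs and stores them as annotations. We give a two-paragraph proof in which the only annotation is $1$. Each profitable deviation becomes one Horn rule, and the models of the program are already the Nash equilibria. A variant with annotations $1/2$ and $1$ gives the same result when decision predicates are barred from the heads of annotated rules. We read the choice rule as the original examples do. Its printed definition has an extra condition, which we show would make the theorem false.
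\end{abstract}

\section{Introduction}
People in a social network often have to pick one of several rival options, such as a candidate, a phone or a messaging service, and the best pick depends on what others do. Serra, Spezzano and Subrahmanian~\cite{SSS} introduced ChoiceGAPs (\cGAPs) to describe such situations. A \cGAP\ is a generalized annotated program~\cite{KS} with one choice rule in the style of Sacc\`a and Zaniolo~\cite{SZ}, and its intended outcomes are certain models called strong equilibria. This semantics is justified by their representation theorem~\cite[Theorem 5.6]{SSS}, according to which strong equilibria can express the pure Nash equilibria of any finite game.

The original construction simulates the game numerically. It fixes an $\varepsilon>0$, rescales the payoffs into $[0,1-\varepsilon]$, seeds every utility atom with $\varepsilon$, and adds rules that raise these atoms to the shifted payoffs. To verify it, one finds the minimum model induced by each profile of actions, shows that these are exactly the coherent models, and translates the equilibrium condition back into payoffs.

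In this paper, we show that the simulation is unnecessary. We give every utility atom the top value $1$. Then every model is automatically a strong equilibrium, and the choice rule merely picks a profile. An unstable profile is excluded by a rule that forces a dissatisfied player to take a second action. The proof needs no $\varepsilon$, no rescaling, no induced programs and no lemma from~\cite{SSS}.

After an example in Section~\ref{sec:example}, we recall the definitions in Sections~\ref{sec:cgaps} and~\ref{sec:se}, where we also correct one printed condition. Section~\ref{sec:main} contains the proof, followed by an independent variant that keeps decision predicates out of the heads of annotated rules. Section~\ref{sec:related} describes the earlier ideas that we use.

\section{A Small Motivating Example}\label{sec:example}
Ann and Bob must each join one of two messaging services, Red or Blue. Both receive payoff $1$ if they join the same service, and $0$ otherwise. As in~\cite{SSS}, the superscripts $U$ and $D$ mark utility and decision predicates. Consider the following program.
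\[
\begin{array}{rcl}
red^D(X),\,blue^D(X) & \hookleftarrow & red^U(X),\,blue^U(X)\\
red^U(X):1 & \leftarrow & \\
blue^U(X):1 & \leftarrow & \\[1ex]
blue^D(ann):1 & \leftarrow & red^D(ann):1,\ blue^D(bob):1\\
red^D(bob):1 & \leftarrow & red^D(ann):1,\ blue^D(bob):1\\
red^D(ann):1 & \leftarrow & blue^D(ann):1,\ red^D(bob):1\\
blue^D(bob):1 & \leftarrow & blue^D(ann):1,\ red^D(bob):1
\end{array}
\]
The first three lines let each person join exactly one service. The other four list the ways in which someone gains by switching. If Ann joins Red and Bob joins Blue, the fourth line makes Ann join Blue as well, and the first line forbids this. The other mismatch fails in the same way. Two models remain, and they describe the two pure Nash equilibria.

\section{Choice GAPs}\label{sec:cgaps}
The definitions in this section and the next are those of~\cite{SSS}, subject to Remark~\ref{rem:reading}.

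\subsection{Syntax of \cGAPs}
Atoms are built from unary and binary predicate symbols, the vertices of a finite social network, and variables ranging over vertices. An \emph{annotation} is a term built from constants in $[0,1]$, variables ranging over $[0,1]$, and fixed functions with values in $[0,1]$.

\begin{definition}[Choice GAP]
An \emph{annotated rule} has the form
\[
A_0:\mu_0\leftarrow A_1:\mu_1,\dots,A_k:\mu_k,
\]
with atoms $A_i$ and annotations $\mu_i$. It is a \emph{fact} if $k=0$. A \cGAP\ consists of finitely many annotated rules and one \emph{vertex choice rule} (VC-rule)
\begin{equation}\tag{C}
b_1(X),\dots,b_m(X)\hookleftarrow a_1(X),\dots,a_m(X).
\end{equation}
We call the $a_j$ \emph{utility predicates} and the $b_j$ \emph{decision predicates}.\hfill$\Box$
\end{definition}

\subsection{Semantics of \cGAPs}
An \emph{interpretation} assigns a value in $[0,1]$ to each ground atom over the predicate symbols of the program. Interpretations are ordered pointwise.

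\begin{definition}[Model]\label{def:model}
An interpretation $I$ satisfies a ground annotated atom $A:\mu$ iff $I(A)\ge\mu$. It satisfies an annotated rule iff, in every ground instance whose body it satisfies, it also satisfies the head. It satisfies (C) iff for each vertex $v$ there is an index $i$ with
\[
I(b_i(v))=I(a_i(v))\qquad\text{and}\qquad I(b_j(v))=0\ \text{ for all } j\ne i.
\]
A \emph{model} of a program satisfies all of its rules.\hfill$\Box$
\end{definition}

\section{Coherent Models and Strong Equilibria}\label{sec:se}
For a vertex $v$ and an index $j$, let $L(v,j)$ denote the rule
\[
b_j(v):\mu\leftarrow a_j(v):\mu,
\]
where $\mu$ is a variable. Thus $I$ satisfies $L(v,j)$ iff $I(b_j(v))\ge I(a_j(v))$.

\begin{definition}[Coherent model]
The \emph{coherence transform} $\coh(\Pi,M)$ consists of the annotated rules of $\Pi$ and the rules $L(v,j)$ for which $M(b_j(v))=M(a_j(v))>0$. A model $M$ of $\Pi$ is \emph{coherent} iff it is the minimum model of $\coh(\Pi,M)$.\hfill$\Box$
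\end{definition}

\begin{definition}[Strong equilibrium]
A coherent model $M$ is a \emph{strong equilibrium} iff every vertex $v$ satisfies
\begin{equation}\tag{E}
\sum_{j=1}^m M(b_j(v))=\max_{1\le j\le m}M(a_j(v)).
\end{equation}
\end{definition}

\begin{remark}[Reading of the VC-rule]\label{rem:reading}
Definition 3.7 of~\cite{SSS} prints the further condition $I(a_j(v))=0$ for $j\ne i$. The examples of that paper do not impose it. In particular, it fails in Example~5 there, which illustrates the representation theorem. We follow the examples, and the theorem leaves no alternative to dropping the condition. With it, each model has $M(b_j(v))=M(a_j(v))$ for all $v,j$, and so satisfies every $L(v,j)$. Any two coherent models then satisfy each other's coherence transforms, and are equal by minimality. No program could represent the two equilibria of Section~\ref{sec:example}.\hfill$\Box$
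\end{remark}

\section{\cGAPs: Representing Games}\label{sec:main}

\begin{definition}[Generic game]
A \emph{generic game} $G$ has players $1,\dots,n$, actions $Q=\{1,\dots,m\}$, and a payoff function $u_v:Q^n\to\mathbb{R}$ for each player $v$. Elements of $Q^n$ are \emph{profiles}. A triple $(s,v,j)$ is a \emph{profitable deviation} from the profile $s$ if replacing $s_v$ by $j$ strictly increases $u_v$. Note that this forces $j\ne s_v$. A profile with no profitable deviation is a (pure) \emph{Nash equilibrium}.\hfill$\Box$
\end{definition}

Our social network has the players as vertices, and has no edges or labels. The predicate symbols are $2m$ distinct symbols $a_1,\dots,a_m,b_1,\dots,b_m$.

\subsection{Nash equilibria as strong equilibria}
We identify a profile $s$ with the interpretation $I_s$ in which each player $v$ decides on $s_v$:
\[
I_s(a_j(v))=1,\qquad
I_s(b_j(v))=\begin{cases}1&\text{if } j=s_v,\\ 0&\text{otherwise.}\end{cases}
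\]
Distinct profiles give distinct interpretations. We can now state and prove the representation theorem.

\begin{theorem}\label{th:main}
{\normalfont\scshape Strong equilibria capture Nash equilibria.}
For every generic game $G$ there is a \cGAP\ $\Pi$ whose strong equilibria are exactly the interpretations $I_s$ with $s$ a Nash equilibrium of $G$.
\end{theorem}

\begin{proof}
Let $\Pi$ consist of (C) and the rules
\begin{align}
a_j(X):1&\leftarrow &&\text{for each } j\in Q,\tag{F}\\
b_j(v):1&\leftarrow b_{t_1}(1):1,\dots,b_{t_n}(n):1
 &&\text{for each profitable } (t,v,j).\tag{D}
\end{align}
The facts (F) say that all utility atoms have value $1$. Given this, (C) says that each player has one decision atom of value $1$ and all others of value $0$. So the interpretations satisfying (F) and (C) are exactly the $I_s$. Now $I_s$ satisfies the body of the rule (D) for $(t,v,j)$ iff $t=s$, and in that case it fails the head, because $j\ne s_v$. Hence the models of $\Pi$ are exactly the $I_s$ with $s$ a Nash equilibrium.

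It remains to check that each such model is a strong equilibrium. The rules added in $\coh(\Pi,I_s)$ are the $L(v,s_v)$. They hold in $I_s$, and together with (F) they force the value $1$ on every atom that is nonzero in $I_s$. So $I_s$ is coherent. Both sides of (E) equal $1$.
\end{proof}

Building $\Pi$ involves no search for equilibria, since each rule (D) records a single comparison of two payoffs. There are at most $n(m-1)m^n$ such rules, which is polynomial in the size of the payoff table. Unlike the original program, $\Pi$ does not record the magnitudes of the payoffs, on which the theorem makes no demand.

\begin{example}[Prisoner's Dilemma]
In Example~5 of~\cite{SSS}, each of the prisoners $A$ and $B$ gains by changing from action $d$ to action $c$, whatever the other does. The rules (D) are therefore
\[
c^D(A):1\leftarrow d^D(A):1,\ x^D(B):1
\qquad\text{and}\qquad
c^D(B):1\leftarrow x^D(A):1,\ d^D(B):1
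\]
for $x\in\{c,d\}$. They exclude every profile in which $d$ occurs, so $I_{(c,c)}$ is the only strong equilibrium.\hfill$\Box$
\end{example}

\subsection{Keeping decision predicates out of rule heads}
The rules (D) have decision predicates in their heads. The definition of a \cGAP\ permits this, and such programs occur in~\cite[Section 6]{SSS}. The original construction, however, has no annotated rule of this kind. For programs without them, \cite{SSS} also describes equilibria through states. The \emph{induced program} $\Pi_s$ is obtained from $\Pi$ by replacing (C) with the rules $L(v,s_v)$. The state $s$ \emph{represents a strong equilibrium} if, in the minimum model of $\Pi_s$, each $a_{s_v}(v)$ has the largest value among $a_1(v),\dots,a_m(v)$.

The next result, which Theorem~\ref{th:main} does not need, shows that the same list of deviations works in this setting too.

\begin{theorem}\label{th:variant}
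For every generic game $G$ there is a \cGAP\ $\Pi'$, with no decision predicate in the head of an annotated rule, such that:
\begin{enumerate}
\item the map sending $s$ to the minimum model of $\Pi'_s$ is a bijection from the Nash equilibria of $G$ to the strong equilibria of $\Pi'$;
\item a state represents a strong equilibrium of $\Pi'$ iff it is a Nash equilibrium of $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Pi'$ consist of (C) and the rules
\begin{align}
a_j(X):\tfrac12&\leftarrow &&\text{for each } j\in Q,\tag{F$'$}\\
a_j(v):1&\leftarrow b_{t_1}(1):\tfrac12,\dots,b_{t_n}(n):\tfrac12
 &&\text{for each profitable } (t,v,j).\tag{D$'$}
\end{align}
Define $J_s$ as $\frac12 I_s$, except that $J_s(a_j(v))=1$ when $(s,v,j)$ is profitable. Distinct profiles give distinct $J_s$. Since $(s,v,s_v)$ is never profitable, $J_s(a_{s_v}(v))=J_s(b_{s_v}(v))=\frac12$. Only the rules (D$'$) with $t=s$ have bodies satisfied by $J_s$, and their heads hold. So $J_s$ is a model of both $\Pi'$ and $\Pi'_s$. Applying (F$'$), then the $L(v,s_v)$, then (D$'$) shows that every model of $\Pi'_s$ lies above $J_s$. Hence $J_s$ is the minimum model of $\Pi'_s$.

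In any model $M$ of $\Pi'$, all utility atoms are positive. By (C), each $v$ therefore has exactly one index $s_v$ with $M(b_{s_v}(v))=M(a_{s_v}(v))$, and so $\coh(\Pi',M)=\Pi'_s$. Thus the coherent models are exactly the $J_s$. For $J_s$, both (E) and the condition on states say that $\max_j J_s(a_j(v))=\frac12$ for every $v$. This holds iff $s$ has no profitable deviation.
\end{proof}

\section{Related Work}\label{sec:related}
The framework and the representation theorem are due to Serra, Spezzano and Subrahmanian~\cite{SSS}. Their arXiv text displays the construction in Example~5 but does not print the general proof. Our comparison is with that construction and the steps needed to verify it. We have not consulted the later conference version, and we know of no other proof. Two devices come from their construction: positive facts that make each choice visible, and rule bodies that test the chosen actions. Theorem~\ref{th:variant} stays close to their design and removes the rescaling. Theorem~\ref{th:main} also dispenses with utility comparisons inside the program, and excludes unwanted profiles without any appeal to minimality.

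The closest other work is that of De Vos and Vermeir~\cite{DV}, who capture Nash equilibria as the stable models of choice logic programs. They too avoid numerical payoffs, by using exclusive disjunctions in rule heads to express best responses. In contrast, a \cGAP\ has just one choice rule and otherwise only single-atom heads. We meet this restriction by placing the player's own action in the body, so that a Horn rule can reject it.

Gottlob, Greco and Scarcello~\cite{GGS} translate games into constraint satisfaction problems whose solutions are the pure Nash equilibria. The rules (D) list forbidden profiles in the same spirit. Generating candidates by choice and discarding the bad ones by constraints is a standard method of answer set programming; see Niemel\"a~\cite{Nie}. We claim neither idea as new. Our contribution is the observation that, once all utilities equal $1$, the strong equilibrium semantics reduces to this method, with the VC-rule serving both to generate and to discard.

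\section{Conclusion}
The representation theorem for \cGAPs\ follows from a Boolean program with one rule for each profitable deviation, whose models, coherent models and strong equilibria are all the same. If decision predicates are barred from the heads of annotated rules, one further annotation value suffices. The complexity and algorithmic results of~\cite{SSS} are separate from this theorem, and we have not treated them here.

\end{document}
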